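\documentclass[12pt,leqno]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,theorem}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\operatorname{\mathbb{E}}}
\newcommand{\PP}{\operatorname{\mathbb{P}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\vare}{\varepsilon}
\newcommand{\cx}{\le_{\mathrm{cx}}}
\newcommand{\distr}{\stackrel{\mathcal D}{\longrightarrow}}
\newcommand{\distrf}{\stackrel{\mathcal D_{\mathrm f}}{\longrightarrow}}
\newcommand{\proofend}{\hfill\mbox{$\Box$}}

\numberwithin{equation}{section}
\theoremstyle{change}\theorembodyfont{\em}
\newtheorem{Lem}{Lemma.}[section]
\newtheorem{Thm}[Lem]{Theorem.}
\newtheorem{Pro}[Lem]{Proposition.}
\theorembodyfont{\rm}
\newtheorem{Rem}[Lem]{Remark.}

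\begin{document}

\begin{center}
{\bfseries\Large On aggregation of randomized INAR(1) processes\\[1mm]
that are independent only at each fixed time}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Consider $N$ stationary INAR(1) processes with Poisson innovations and independent random coefficients of density $\psi(x)(1-x)^\beta$, where $\psi$ has a finite positive limit at $1$. For independent copies and $\beta\in(-1,0]$, Barczy, Ned\'enyi and Pap proved that the centered and scaled aggregate converges to a random line when $N$ grows fast enough with the time scale $n$. We determine how much of this remains true when, given the coefficients, each copy keeps its exact law but the copies are only required to be independent at each fixed time. The coupling may depend on $n$.

For $\beta\in(-1,0)$ and every such coupling, their limit theorem holds if and only if $N^{1/(1+\beta)}/n\to\infty$. For $\beta=0$ it can fail however fast $N$ grows, but at most half of the variance can be lost. If $\log n/\log N\to\gamma\in[0,1)$, the centered Gaussian slopes that can occur are exactly those whose variance is between $(1-\gamma)/2$ and $1$ times the variance in their theorem, and every limit law lies between these two extremes in convex order. Factors down to $2(1-\gamma)/3$ are attained by jointly stationary couplings. For $\beta\in(0,1)$ and $N/(n^{1+\beta}\log^2N)\to\infty$, the limit at the fractional Brownian scale can be zero.
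\end{abstract}

\section{Introduction and main results}

Robinson \cite{Rob} and Granger \cite{Gra} observed that a sum of many AR(1) processes with random coefficients can have long memory. When the sum is taken over $N$ copies and over a time interval of length $n$, the limit depends on the relative size of $N$ and $n$. For independent AR(1) copies, the limits were described by Pilipauskait\.e and Surgailis \cite{PilSur} in the finite variance case, and by Pilipauskait\.e et al.\ \cite{PilSkoSur} in the infinite variance case. Copies driven by common innovations were treated in \cite{PilSurCom}.

For integer-valued autoregressive processes of order 1 (INAR(1) processes), iterated limits were obtained by Barczy et al.\ \cite{BNP17}. The same authors proved two simultaneous limit theorems in \cite{BNP}, and in both the limit is a line with a random slope. They interpret the copies as the numbers of migrants in different camps, and they assume that the camps are independent.

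We ask how far the hypotheses of these two theorems can be weakened, and the camp model suggests a direction. Suppose that a migrant who leaves the $j$th camp enters the $(j+1)$st one. Each camp is then still exactly the INAR(1) process of \cite{BNP}. At any fixed time the sizes of the camps are still independent, although the camps are strongly dependent as processes. This is the classical product form property of migration processes, see Kelly \cite{Kel}. We study all couplings with these two features. We are not aware of earlier aggregation results for this class.

We write $\NN$, $\ZZ_+$ and $\RR_+$ for the positive integers, the non-negative integers and the non-negative reals. Convergence in distribution is denoted by $\distr$, and convergence of finite dimensional distributions by $\distrf$. For $s\ge0$, let $W_s$ be a centered normal random variable with variance $s$. For integrable random variables, $Z\cx Z'$ means that $\EE h(Z)\le\EE h(Z')$ for every convex $h:\RR\to\RR$.

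Fix $\lambda>0$. The stationary INAR(1) process with parameters $(a,\lambda)$, where $a\in(0,1)$, is the Markov chain
\[
 X_k=\sum_{i=1}^{X_{k-1}}\xi_{k,i}+\zeta_k,\qquad k\in\NN .
\]
Here the $\xi_{k,i}$ are Bernoulli with mean $a$, the $\zeta_k$ are Poisson with mean $\lambda$, $X_0$ is Poisson with mean $\lambda/(1-a)$, and all these variables are independent. As in \cite{BNP}, let $\alpha^{(j)}$, $j\in\NN$, be independent random variables with density
\[
 \psi(x)(1-x)^\beta,\quad x\in(0,1),\qquad\text{where}\quad \beta>-1,\quad
 \lim_{x\uparrow1}\psi(x)=\psi_1\in(0,\infty).
\]
Put $\cA:=\sigma(\alpha^{(j)}:j\in\NN)$ and $m_j:=\lambda/(1-\alpha^{(j)})$. We call $(X^{(j)}_k)_{1\le j\le N,\,k\in\ZZ_+}$ a \emph{product form array} if, conditionally on $\cA$,
\begin{itemize}
\item[(R)] for each $j$, the row $(X^{(j)}_k)_{k\in\ZZ_+}$ has the law of the stationary INAR(1) process with parameters $(\alpha^{(j)},\lambda)$;
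\item[(C)] for each $k$, the entries of the column $(X^{(1)}_k,\dots,X^{(N)}_k)$ are independent.
\end{itemize}
The array is \emph{jointly stationary} if, conditionally on $\cA$, the sequence of its columns is strictly stationary. We use the same terms for deterministic coefficients. Thus every row and every column of a product form array has the same law as for independent copies.

For each $n\in\NN$ we take a product form array with $N=N_n$ rows. The array may depend on $n$. Its aggregate is
\[
 S^{(N,n)}_t:=\sum_{j=1}^{N}\sum_{k=1}^{\lfloor nt\rfloor}\bigl(X^{(j)}_k-m_j\bigr),\qquad t\in\RR_+ .
\]
Unless stated otherwise, limits are taken as $n\to\infty$. For independent copies, Theorems 1.1 and 1.2 of \cite{BNP} say the following. If $\beta\in(-1,0)$ and $N_n^{-\beta/(1+\beta)}/n\to\infty$, then
\begin{equation}\label{stable}
 n^{-1}N_n^{-\frac1{2(1+\beta)}}S^{(N_n,n)}\distrf(V_{2(1+\beta)}t)_{t\in\RR_+},
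\end{equation}
where $\EE\ee^{\ii\theta V_{2(1+\beta)}}=\exp\{-K_\beta|\theta|^{2(1+\beta)}\}$ and $K_\beta:=\psi_1(\lambda/2)^{1+\beta}\Gamma(-\beta)/(1+\beta)$. If $\beta=0$ and $(\log N_n)^2/n\to\infty$, then
\begin{equation}\label{gauss}
 n^{-1}(N_n\log N_n)^{-\frac12}S^{(N_n,n)}\distrf(W_{v\lambda\psi_1}t)_{t\in\RR_+}
\end{equation}
holds with $v=1$.

\begin{Thm}\label{Thm_neg}
Let $\beta\in(-1,0)$. For every sequence of product form arrays, \eqref{stable} holds if and only if $N_n^{1/(1+\beta)}/n\to\infty$.
\end{Thm}

So the coupling plays no role when $\beta<0$. The growth condition is the fast growth condition of \cite[Theorem 2.2]{PilSur}, and it was suggested for independent INAR(1) copies in \cite[Remark 1.4]{BNP}. Our main result shows that the case $\beta=0$ is different.

\begin{Thm}\label{Thm_zero}
Let $\beta=0$ and suppose that $\log n/\log N_n\to\gamma\in[0,1)$.
\begin{itemize}
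\item[{\rm(i)}] For every sequence of product form arrays and every $t>0$, the random variables $(nt)^{-1}(N_n\log N_n)^{-1/2}S^{(N_n,n)}_t$ are tight, and each subsequential limit in distribution $Z$ satisfies
\[
 W_{(1-\gamma)\lambda\psi_1/2}\cx Z\cx W_{\lambda\psi_1}.
\]
\item[{\rm(ii)}] Let $v\ge0$. There is a sequence of product form arrays satisfying \eqref{gauss} if and only if
\[
 \frac{1-\gamma}2\le v\le1 .
\]
\item[{\rm(iii)}] If $2(1-\gamma)/3\le v\le1$, then the arrays in {\rm(ii)} can be chosen jointly stationary.
\end{itemize}
\end{Thm}

The condition $(\log N_n)^2/n\to\infty$ implies $\gamma=0$. Hence no lower bound on $N_n$ makes Theorem 1.2 of \cite{BNP} valid for all product form arrays, or even for all jointly stationary ones. Half of its variance always survives, and the constant $1/2$ is optimal for product form arrays. A mixture of product form arrays is again such an array, so non-Gaussian limits also occur in (i).

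For $\beta\in(0,1)$ and independent copies, the scaling $n^{-1+\beta/2}N^{-1/2}$ gives a fractional Brownian motion when first $N\to\infty$ and then $n\to\infty$, see \cite[Theorem 4.7]{BNP17}. For product form arrays nothing needs to survive at this scale.

\begin{Thm}\label{Thm_pos}
Let $\beta\in(0,1)$ and suppose that $N_n/(n^{1+\beta}(\log N_n)^2)\to\infty$. Then there is a sequence of product form arrays with
\[
 n^{-1+\frac\beta2}N_n^{-\frac12}S^{(N_n,n)}\distrf0 .
\]
There is also a sequence of jointly stationary product form arrays with
\[
 n^{-1}N_n^{-\frac12}S^{(N_n,n)}\distrf(W_{\EE m_1}t)_{t\in\RR_+}.
\]
\end{Thm}

Camps in series provide the examples with large fluctuations. The examples with small fluctuations require negative correlations between different rows at different times, and these must leave no trace in any single row or column. They come from the following result for deterministic coefficients.

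\begin{Pro}\label{Pro_main}
Let $a_1,\dots,a_M\in(0,1)$, and suppose that $m_j:=\lambda/(1-a_j)\le\bar m$ for all $j$. Let $\tau\in\NN$ and $\vare>0$, and put
\[
 \sigma^2:=\sum_{j=1}^Mm_j,\qquad \Lambda:=2+\tau+\sigma^2,\qquad
 r:=\vare\bigl(\bar m\sqrt\tau+\tau\sqrt{\bar m}\bigr).
\]
There is a product form array with coefficients $a_1,\dots,a_M$ whose centered column sums $Y_k:=\sum_{j=1}^M(X^{(j)}_k-m_j)$ satisfy
\begin{equation}\label{mainbound}
 \PP\bigl(|Y_{i+1}+\dots+Y_{i+k}|>z\bigr)
 \le C\Bigl(\frac{\vare^{-2}+\vare^2k^2\sigma^4}{z^2}+r\log\Lambda+\frac1\Lambda\Bigr)
\end{equation}
for all integers $0\le i<i+k\le\tau$ and all $z>0$. The constant $C$ depends only on $\lambda$, and it can be chosen uniformly for $\lambda$ in a compact subset of $(0,\infty)$.
\end{Pro}

To prove this, we embed the rows into infinite server queues and perturb their rates by a common feedback from the time integral of their sum. The feedback preserves the product Poisson law exactly, and it changes each row only slightly. We then remove this change by an exact correction of the marginals.

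The use of an auxiliary variable that preserves a given equilibrium law is borrowed from the thermostats of Nos\'e \cite{Nos} and Hoover \cite{Hoo}. It also underlies non-reversible samplers, see Diaconis et al.\ \cite{DHN} and Power and Goldman \cite{PowGol}. Integral feedback for stochastic reaction networks is studied by Briat et al.\ \cite{BGK}. We use no result of these papers. The additional difficulty here is that every coordinate must keep its prescribed law as a process.

\begin{Rem}\label{Rem_half}
The constant in Theorem \ref{Thm_zero} can be understood as follows. For $\beta=0$, the rows with $m_j>N^\varrho$ carry the fraction $1-\varrho$ of the variance of a column. There are about $N^{1-\varrho}$ of them, and each moves by $O(\sqrt n)$ in $n$ steps. If $N^\varrho\gg\sqrt{nN}$, their sum cannot move on the scale $\sqrt{N\log N}$, even if they all move together. Proposition \ref{Pro_main} shows that essentially all the other rows can be averaged out.

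For independent copies the dividing line is $m_j\approx n$ instead. Indeed, by Appendices \ref{App_rep} and \ref{App_mix}, the sum of the rows with $m_j>n$ moves by $O(\sqrt N)$ in $L^2$ during $nt$ steps, and the remaining rows contribute $O(n\sqrt N)$ to $S^{(N,n)}_t$. So independent copies satisfy \eqref{gauss} with $v=1-\gamma$, as in the AR(1) result \cite[Theorem 2.2]{PilSur}. For every $\gamma\in[0,1)$, the smallest variance is therefore exactly half of that for independent copies.
\proofend
\end{Rem}

\begin{Rem}
Two questions are not settled here. We do not know whether jointly stationary arrays can attain the values $(1-\gamma)/2\le v<2(1-\gamma)/3$. Our stationary construction applies Proposition \ref{Pro_main} with $\tau$ much larger than $\bar m$, which reduces the admissible $\bar m$. We also do not determine the smallest possible order of $S^{(N_n,n)}$ when $\beta>0$.
\proofend
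\end{Rem}

In Section \ref{Proofs} we prove Proposition \ref{Pro_main} and then the three theorems. Appendix \ref{App_rep} contains representations of INAR(1) processes and the construction of camps in series. Appendix \ref{App_cor} gives the lemma used to correct the columns, and Appendix \ref{App_mix} collects facts about sums of the means $m_j$.

\section{Proofs}\label{Proofs}

For an $\cA$-measurable set $J\subset\{1,\dots,N\}$ with complement $J^c$, put
\[
 Y^J_k:=\sum_{j\in J}\bigl(X^{(j)}_k-m_j\bigr),\qquad \sigma_J^2:=\sum_{j\in J}m_j .
\]
We omit $J$ when it is the whole set. The $L^2$ norm conditional on $\cA$ is denoted by $\|\cdot\|$. By (R) and (C), $Y_k^J+\sigma_J^2$ is conditionally Poisson with mean $\sigma_J^2$, so $\|Y^J_k\|=\sigma_J$. The constant $C$ may change from line to line. In the proof of Proposition \ref{Pro_main} it depends only on $\lambda$, locally uniformly. Elsewhere it does not depend on $n$.

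\medskip
\noindent{\bf Proof of Proposition \ref{Pro_main}.}
Put $\ell:=8\log\Lambda$. We may assume that $\ell r$ and $1/\Lambda$ are smaller than any given positive constant depending on $\lambda$. Otherwise the right-hand side of \eqref{mainbound} exceeds $1$ for a suitable $C$, and independent rows will do. In particular, we assume $r\le\lambda/2$.

Let $\pi_j$ be the Poisson law with mean $m_j$, and let $\pi:=\bigotimes_j\pi_j$. Let $Q_j$ be the law on $\ZZ_+^{\{0,\dots,\tau\}}$ of the stationary INAR(1) process with parameters $(a_j,\lambda)$. Define
\[
 \kappa_j:=-\log a_j,\qquad w_j:=\frac{\kappa_j}{\ee^{\kappa_j}-1}\in(0,1),\qquad
 c_j:=\frac{\vare w_j}{\kappa_j}=\frac{\vare a_j}{1-a_j}.
\]
Then $c_j\le\vare m_j/\lambda\le r/\lambda\le1/2$.

\smallskip
\emph{Step 1: truncation.}
Let $g_j(x)$, $x\in\ZZ_+$, be obtained by clipping $x-m_j$ to the interval $[-\ell\sqrt{m_j},\ell\sqrt{m_j}]$ and then subtracting the $\pi_j$-mean. If $X$ has law $\pi_j$, then $\EE\exp\{|X-m_j|/\sqrt{m_j}\}\le C$, since $m_j\ge\lambda$. Using $\max(s,0)^2\le2\ee^s$, we get
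\begin{equation}\label{gbounds}
 |g_j|\le2\ell\sqrt{m_j},\qquad \EE\bigl(X-m_j-g_j(X)\bigr)^2\le Cm_j\ee^{-\ell}.
\end{equation}
Put $\chi_j(-1):=0$ and
\[
 \chi_j(x):=\frac1{m_j\pi_j(x)}\sum_{y>x}\pi_j(y)g_j(y),\qquad x\in\ZZ_+ .
\]
Both $g_j(x)$ and $x-m_j-g_j(x)$ are non-decreasing in $x$ and have $\pi_j$-mean zero, so their upper tail sums against $\pi_j$ are non-negative. Moreover, $\sum_{y>x}\pi_j(y)(y-m_j)=m_j\pi_j(x)$ and $m_j\pi_j(x-1)=x\pi_j(x)$. It follows that
\begin{equation}\label{stein}
 0\le\chi_j\le1,\qquad x\chi_j(x-1)-m_j\chi_j(x)=g_j(x),\qquad x\in\ZZ_+ .
\end{equation}

\smallskip
\emph{Step 2: a feedback that preserves $\pi$.}
Under a probability $\QQ$, let $x(t)=(x_1(t),\dots,x_M(t))$, $t\in[0,\tau]$, consist of independent stationary birth and death processes. The upward and downward rates of $x_j$ are
\[
 q_j^+(t):=\kappa_jm_j,\qquad q_j^-(t):=\kappa_jx_j(t-).
\]
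These processes are reversible, and $(x_j(0),x_j(1),\dots,x_j(\tau))$ has law $Q_j$, see Appendix \ref{App_rep}. Let $\varphi(0)$ be independent of them, with density $f(\varphi):=1/(2\cosh^2\varphi)$. Put
\[
 G(x):=\sum_jw_jg_j(x_j),\qquad
 \varphi(t):=\varphi(0)-\vare\int_0^tG(x(s))\,\dd s,\qquad u(t):=\tanh\varphi(t),
\]
and
\[
 z_j^+(t):=c_ju(t)\chi_j(x_j(t-)),\qquad z_j^-(t):=-c_ju(t)\chi_j(x_j(t-)-1).
\]
By \eqref{stein}, $q_j^+z_j^++q_j^-z_j^-=-\vare w_jug_j(x_j)$ between jumps. Let $A_j(t)$ be the sum of $\log(1+z_j^+(s))$ over the upward jump times $s\le t$ of $x_j$, plus the sum of $\log(1+z_j^-(s))$ over its downward jump times $s\le t$. Define
\[
 L_j(t):=\exp\Bigl\{A_j(t)+\vare w_j\int_0^tu(s)g_j(x_j(s))\,\dd s\Bigr\}.
\]
For each set $I\subset\{1,\dots,M\}$, the product $\prod_{j\in I}L_j$ is the exponential local martingale that changes $q_j^\pm$ into $q_j^\pm(1+z_j^\pm)$ for $j\in I$ and leaves the other rates unchanged. This is Girsanov's theorem for point processes, see \cite[Chapter VI]{Bre}. The product is a martingale, because $|z_j^\pm|\le1/2$, the $g_j$ are bounded, and the number of jumps has all exponential moments under $\QQ$.

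Let $\PP$ have density $\prod_{j=1}^ML_j(\tau)$ with respect to $\QQ$. Under $\PP$, the pair $(x,\varphi)$ is a time-homogeneous Markov process. Since
\[
 \vare\int_0^tuG(x)\,\dd s=-\int_0^t\tanh\varphi\,\dd\varphi=\frac12\log\frac{f(\varphi(t))}{f(\varphi(0))},
\]
the $\PP$-law of $((x(s))_{s\le t},\varphi(0))$ has the density
\begin{equation}\label{density}
 \sqrt{f(\varphi(0))f(\varphi(t))}\,\exp\Bigl\{\sum_jA_j(t)\Bigr\}
\end{equation}
with respect to the product of the $\QQ$-law of $(x(s))_{s\le t}$ and Lebesgue measure.

Consider the reversal
\begin{equation}\label{reversal}
 (x(s),\varphi(s))_{s\le t}\longmapsto(x(t-s),-\varphi(t-s))_{s\le t},
\end{equation}
with paths made right-continuous. It preserves the equation $\varphi'=-\vare G(x)$. It preserves the reference measure, because $x$ is reversible under $\QQ$ and $\varphi(t)-\varphi(0)$ depends only on $x$. It also preserves \eqref{density}, because $f$ is even and a jump $y\to y+1$ becomes a jump $y+1\to y$ with the opposite value of $u$. Thus the $\PP$-law of $(x,\varphi)$ on $[0,t]$ is invariant under \eqref{reversal}. In particular, under $\PP$,
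\begin{equation}\label{stationary}
 (x(t),\varphi(t))\ \text{ has law }\ \pi\otimes f(\varphi)\,\dd\varphi\quad\text{for every }t\in[0,\tau].
\end{equation}

\smallskip
\emph{Step 3: the aggregate under $\PP$.}
Put $y_j:=x_j-m_j$. Then
\[
 \dd y_j=-\kappa_jy_j\,\dd t+b_j\,\dd t+\dd\mathcal M_j,\qquad
 b_j:=\vare w_ju\,\bigl(m_j\chi_j(x_j)+x_j\chi_j(x_j-1)\bigr),
\]
where the $\mathcal M_j$ are orthogonal martingales with $\dd\langle\mathcal M_j\rangle\le\frac32\kappa_j(m_j+x_j)\,\dd t$. Let $\rho_j$ be the $1$-periodic function with $\rho_j(s)=(\ee^{\kappa_js}-1)/(\ee^{\kappa_j}-1)$ for $s\in(0,1]$. On this interval $\rho_j'=\kappa_j\rho_j+w_j$, with $\rho_j(0+)=0$ and $\rho_j(1)=1$. Integration by parts on each unit interval gives
\begin{align*}
 \sum_{s=i+1}^{i+k}\sum_jy_j(s)
 &=\frac{\varphi(i)-\varphi(i+k)}\vare+\int_i^{i+k}\sum_jw_j\bigl(y_j-g_j(x_j)\bigr)\,\dd t\\
 &\quad+\int_i^{i+k}\sum_j\rho_jb_j\,\dd t+\sum_j\int_i^{i+k}\rho_j\,\dd\mathcal M_j .
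\end{align*}
We bound the second moments of the four terms using \eqref{stationary}.
\begin{itemize}
\item For the first term we get $C\vare^{-2}$.
\item In the second term the summands are independent and centered at each fixed time. By \eqref{gbounds} we get $Ck^2\sigma^2\ee^{-\ell}\le Ck\sigma^2$.
\item For the third term we use $|b_j|\le\vare(m_j+x_j)$ and $\sigma^2\ge\lambda$, and we get $C\vare^2k^2\sigma^4$.
\item For the fourth term, note that $\rho_j(s)\le\ee^{-\kappa_j(1-s)}$ on $(0,1]$, so $\kappa_j\int_0^1\rho_j^2\le1-a_j$. We get $3\lambda kM\le3k\sigma^2$.
\end{itemize}
Since $2k\sigma^2\le\vare^{-2}+\vare^2k^2\sigma^4$, we conclude that
\begin{equation}\label{secondmoment}
 \EE\Bigl(\sum_{s=i+1}^{i+k}\sum_jy_j(s)\Bigr)^2\le C(\vare^{-2}+\vare^2k^2\sigma^4).
\end{equation}

\smallskip
\emph{Step 4: each row is changed only slightly.}
Put $p:=\lambda/(2r)\ge1$, so that $(p+1)c_j\le1$. Start the Markov process $(x,\varphi)$, with the perturbed rates, from an arbitrary state. The drift of $L_j^p$ is $L_j^p$ times
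\begin{align*}
 \sum_\pm q_j^\pm\bigl[(1+z_j^\pm)^{p+1}-1-(p+1)z_j^\pm\bigr]
 &\le(p+1)^2\kappa_jc_j^2\bigl(m_j\chi_j(x_j)+x_j\chi_j(x_j-1)\bigr)\\
 &\le4p^2\,\frac{\vare^2m_j}\lambda\,\bigl(2m_j+2\ell\sqrt{m_j}\bigr)\le\frac{C\ell}\tau .
\end{align*}
The first inequality uses $\ee^s\le1+s+s^2$ for $|s|\le1$. The second uses \eqref{gbounds} and \eqref{stein}, and the third uses $p\vare\bar m\sqrt\tau\le\lambda/2$. Hence $L_j(t)^p\ee^{-C\ell t/\tau}$ is a supermartingale. By Markov's inequality there is a constant $C_1$ such that, from every initial state and for every $t\le\tau$,
\begin{equation}\label{tail}
 \log L_j(t)>C_1\ell r\quad\text{has probability at most }\ee^{-\ell}.
\end{equation}

We need this estimate conditionally on the state at an intermediate time $k\in\{0,\dots,\tau\}$. Let $\widehat L_j(k)$ be the functional $L_j(k)$ evaluated on the reversal \eqref{reversal} of the path on $[0,k]$. The reversal preserves $A_j(k)$ and changes the sign of $u$, so
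\[
 \log L_j(\tau)=\log\frac{L_j(\tau)}{L_j(k)}+\log\widehat L_j(k)+2\vare w_j\int_0^kug_j(x_j)\,\dd s .
\]
Conditionally on $(x(k),\varphi(k))$, estimate \eqref{tail} applies to the first term by the Markov property. It applies to the second term by invariance under reversal. The third term is at most $4\ell r$ by \eqref{gbounds}. Put
\[
 \eta:=(2C_1+4)\ell r,\qquad B:=\bigl\{\log L_j(\tau)>\eta\text{ for some }j\bigr\}.
\]
We may assume $\eta\le1$. Since $M\le\Lambda/\lambda$, we have shown that
\begin{equation}\label{uniform}
 h_k(y):=\PP(B\mid x(k)=y)\le2M\ee^{-\ell}\le C\Lambda^{-7},\qquad y\in\ZZ_+^M,\quad 0\le k\le\tau .
\end{equation}

Define a subprobability measure on arrays with columns $0,\dots,\tau$ by
\[
 \nu(\cdot):=\PP\bigl(\{(x(0),\dots,x(\tau))\in\cdot\}\cap B^c\bigr).
\]
By \eqref{stationary}, its $k$th column marginal is $(1-h_k)\pi$. Its $j$th row marginal is at most $\ee^\eta Q_j$. Indeed, $L_j(\tau)\le\ee^\eta$ on $B^c$, and under the probability $\prod_{i\ne j}L_i(\tau)\cdot\QQ$ the process $x_j$ has its original initial law and rates.

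\smallskip
\emph{Step 5: exact correction of the marginals.}
Let $\mu:=\bigotimes_jQ_j$. The function $h_k-\PP(B)$ has $\pi$-mean zero. By Lemma \ref{Lem_cor} and \eqref{uniform}, there is a function $F_k$ of the array with $|F_k|\le C\Lambda^4\Lambda^{-7}$ and the following property. Under $\mu$, its conditional expectation given column $k$ is $h_k-\PP(B)$, and its conditional expectation given any other single column is zero. As $\Lambda$ is large, $\sum_{k=0}^\tau|F_k|\le\Lambda^{-1}$ and $\PP(B)\le\Lambda^{-1}$. Hence
\[
 \nu':=\nu+\Bigl(\PP(B)+\Lambda^{-1}+\sum_{k=0}^\tau F_k\Bigr)\mu\ \ge\ \nu .
\]
Every column marginal of $\nu'$ equals $(1+\Lambda^{-1})\pi$. Its $j$th row marginal $\nu_j'$ satisfies $\nu_j'\le\omega Q_j$, where $\omega:=\ee^\eta+3\Lambda^{-1}$. Therefore
\[
 R_j:=\frac{\omega Q_j-\nu_j'}{\omega-1-\Lambda^{-1}}
\]
is a probability measure on paths, and all its one-time marginals equal $\pi_j$. It follows that
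\[
 \nu^*:=\frac1\omega\Bigl(\nu'+(\omega-1-\Lambda^{-1})\bigotimes_jR_j\Bigr)
\]
is a probability measure whose rows have exactly the laws $Q_j$ and whose columns have exactly the law $\pi$.

The measure $\nu^*-\nu/\omega$ is non-negative, and its mass is
\[
 1-\frac{1-\PP(B)}\omega\le C(\eta+\Lambda^{-1}).
\]
So \eqref{secondmoment} and Chebyshev's inequality give \eqref{mainbound} under $\nu^*$. Finally, we continue the rows after time $\tau$ by independent INAR(1) transitions. This preserves (R) and (C).
\proofend

\medskip
The construction is explicit, and its law depends measurably on the coefficients. We may therefore apply it conditionally on $\cA$. Also, two product form arrays on complementary $\cA$-measurable sets of rows, taken conditionally independent, together form a product form array. Below we write $N$ for $N_n$.

\medskip
\noindent{\bf Proof of Theorem \ref{Thm_neg}.}
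Put $d_n:=N^{1/(1+\beta)}$, and suppose first that $d_n/n\to\infty$. By Lemma \ref{Lem_mix}(b) and (d), $Y_0/\sqrt{d_n}\distr V_{2(1+\beta)}$. Fix $\delta>0$ and let $J:=\{j:m_j>\delta d_n\}$. By \eqref{increment} and Lemma \ref{Lem_mix}(a),
\[
 \EE|Y_k-Y_0|\le\sqrt{2\lambda k}\,\EE|J|+2(\EE\sigma_{J^c}^2)^{1/2}
 \le C\delta^{-1-\beta}\sqrt k+C\delta^{-\beta/2}\sqrt{d_n},
\]
with $C$ independent of $\delta$ and $k$. Letting $n\to\infty$ and then $\delta\downarrow0$, we obtain
\[
 \frac{\EE\bigl|S_t^{(N,n)}-\lfloor nt\rfloor Y_0\bigr|}{n\sqrt{d_n}}\to0
\]
for every $t$. This proves \eqref{stable}.

Conversely, suppose that $d_n/n$ is bounded along a subsequence. By \eqref{rowsum} and Minkowski's inequality, $\|S_t^{(N,n)}\|\le\sigma^2\sqrt{2nt/\lambda}$. Along the subsequence we thus have
\[
 \PP\Bigl(\frac{|S_t^{(N,n)}|}{n\sqrt{d_n}}>t^{3/4}\Bigr)\le\EE\min\bigl\{1,\,Ct^{-1/2}(\sigma^2/d_n)^2\bigr\},
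\]
with $C$ independent of $t$. The variables $\sigma^2/d_n$ are tight by Lemma \ref{Lem_mix}(b), so the right-hand side tends to $0$ as $t\to\infty$, uniformly in $n$. On the other hand, $\PP(|V_{2(1+\beta)}|t>t^{3/4})\to1$ as $t\to\infty$. Hence \eqref{stable} fails.
\proofend

\medskip
\noindent{\bf Proof of Theorem \ref{Thm_zero}.}
Put $d_n:=N\log N$ and $D_n:=n\sqrt{d_n}$. By Lemma \ref{Lem_mix}(c), the event $E_n:=\{\sigma^2\le2\lambda\psi_1d_n\}\in\cA$ has probability tending to $1$.

\smallskip
(i) Let $k:=\lfloor nt\rfloor$ and $Z_n:=(k\sqrt{d_n})^{-1}\sum_{i=1}^kY_i$. Since $k/(nt)\to1$, it suffices to consider $Z_n$. On $E_n$ we have $\|Z_n\|^2\le2\lambda\psi_1$, which gives tightness. Pass to a subsequence with $Z_n\distr Z$; then $\EE Z^2<\infty$.

By monotone approximation and smoothing, it is enough to test the convex order on convex functions $h$ with bounded first and second derivatives. All the normalized variables below have bounded conditional second moments on $E_n$, which provides uniform integrability. Jensen's inequality and Lemma \ref{Lem_mix}(c) and (d) give
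\[
 \EE h(Z)=\lim\EE[h(Z_n);E_n]\le\lim\EE\bigl[h(Y_0/\sqrt{d_n});E_n\bigr]=\EE h(W_{\lambda\psi_1}).
\]

For the lower bound, fix $\varrho\in((1+\gamma)/2,1)$ and put
\[
 J:=\{j:m_j>N^\varrho\},\qquad U_i:=Y_i^J/\sqrt{d_n},\qquad T_i:=Y_i^{J^c}/\sqrt{d_n}.
\]
By Lemma \ref{Lem_mix}(c) and (d), $U_0\distr W_{(1-\varrho)\lambda\psi_1}$. By \eqref{increment} and Lemma \ref{Lem_mix}(a), for $i\le k$,
\[
 \|U_i-U_0\|\le\Delta_n:=|J|\sqrt{2\lambda k/d_n},\qquad \EE\Delta_n\le CN^{\frac12-\varrho}\sqrt n\to0 .
\]
Convexity gives
\[
 h(Z_n)\ge h(U_0)+\frac1k\sum_{i=1}^k\Bigl[h'(U_0)(U_i-U_0)+\bigl(h'(U_0)-h'(U_i)\bigr)T_i+h'(U_i)T_i\Bigr].
\]
By (C), $\EE(h'(U_i)T_i\mid\cA)=0$. On $E_n$, the Cauchy--Schwarz inequality therefore yields
\[
 \EE(h(Z_n)\mid\cA)\ge\EE(h(U_0)\mid\cA)-\bigl(\sup|h'|+\sqrt{2\lambda\psi_1}\,\sup|h''|\bigr)\Delta_n .
\]
Integrating over $E_n$ and passing to the limit, we get $\EE h(Z)\ge\EE h(W_{(1-\varrho)\lambda\psi_1})$. It remains to let $\varrho\downarrow(1+\gamma)/2$.

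\smallskip
(ii) Necessity follows from (i) with the convex function $x\mapsto x^2$. Let $(1-\gamma)/2\le v\le1$, and put
\[
 K:=\lceil\min\{\sqrt n,\log N\}\rceil,\qquad \vare:=\frac K{D_n},\qquad \tau:=Kn,\qquad
 \bar m:=\frac{\sqrt{nN}}{(\log N)^3}.
\]
Then $K\to\infty$. Let
\begin{equation}\label{Jdef}
 J:=\bigl\{j:m_j\le\min\{\bar m,N^{1-v}\}\bigr\}.
\end{equation}
Since $\log\bar m/\log N\to(1+\gamma)/2\ge1-v$, Lemma \ref{Lem_mix}(c) gives $\sigma_{J^c}^2/d_n\to v\lambda\psi_1$ in probability.

On $J^c$ we use the camps in series of Lemma \ref{Lem_series}. Then $\|Y_k^{J^c}-Y_0^{J^c}\|^2\le2\lambda nt=o(d_n)$ for $k\le nt$. By Lemma \ref{Lem_mix}(d),
\begin{equation}\label{frozen}
 \Bigl(D_n^{-1}\sum_{k=1}^{\lfloor nt\rfloor}Y_k^{J^c}\Bigr)_{t\in\RR_+}\distrf(W_{v\lambda\psi_1}t)_{t\in\RR_+}.
\end{equation}

On $J$, if it is non-empty, we use the array of Proposition \ref{Pro_main}. Fix $t>0$ and let $k:=\lfloor nt\rfloor$, so that $k\le\tau$ for large $n$. On $E_n$ we have $\Lambda\ge\tau\to\infty$, $\log\Lambda\le C\log N$, and
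\begin{equation}\label{varsmall}
 \frac{\vare^{-2}+\vare^2k^2\sigma_J^4}{D_n^2}\le\frac1{K^2}+\frac{CK^2}{n^2}\to0 .
\end{equation}
Since $\gamma<1$, we also have
\[
 r\log N=\frac{K^{3/2}}{(\log N)^{5/2}}+\frac{K^2}{\log N}\Bigl(\frac nN\Bigr)^{1/4}\to0 .
\]
So \eqref{mainbound} shows that
\begin{equation}\label{killed}
 D_n^{-1}\sum_{k=1}^{\lfloor nt\rfloor}Y_k^J\to0\qquad\text{in probability, for every }t\in\RR_+.
\end{equation}
Together with \eqref{frozen}, this proves \eqref{gauss}.

\smallskip
(iii) Keep $K$ and $\vare$, and now put
\[
 \bar m:=\frac{(n^2N)^{1/3}}{(\log N)^3},\qquad s_n:=\lceil\bar m\log N\rceil,\qquad
 \tau:=\lceil\bar m(\log N)^2\rceil,\qquad p_n:=(1-N^{-\lambda})^2 .
\]
Then $n=o(\bar m)$, $s_n=o(\tau)$ and $p_n\to1$. Define $J$ by \eqref{Jdef}. Since $\log\bar m/\log N\to(1+2\gamma)/3\ge1-v$, camps in series on $J^c$ again give \eqref{frozen}, and they are jointly stationary. It remains to construct a jointly stationary product form array on $J$ that satisfies \eqref{killed}.

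Partition $\ZZ$ into intervals of $\tau+1+2s_n$ points, called cells. Each cell consists of a central block of $\tau+1$ points and two margins of $s_n$ points. Start from independent rows, each represented by its Poisson process of lifetimes as in Appendix \ref{App_rep}.

Consider a lifetime in row $j\in J$ that meets a given block, and call the intersection its trace. If the trace contains an endpoint of the block, the lifetime may extend beyond that endpoint. By \eqref{intensity}, given the trace, these overshoots are independent and geometric. Each exceeds $s_n$ with probability $(\alpha^{(j)})^{s_n+1}\le\ee^{-\lambda s_n/\bar m}\le N^{-\lambda}$. Given its trace, the lifetime therefore stays within the cell with probability at least $p_n$. Among the lifetimes that do so, select independently with a probability depending only on the trace, in such a way that the overall probability of selection, given the trace, is exactly $p_n$.

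The lifetimes selected for different cells and the unselected lifetimes form independent Poisson processes. On a block, the counts of selected lifetimes form a stationary INAR(1) process with parameters $(\alpha^{(j)},p_n\lambda)$. Given these counts, the counts on the two margins are generated as follows. Every individual present at an endpoint of the block receives an independent geometric overshoot, conditioned to be at most $s_n$.

Now, independently for each block, replace the selected counts by the array of Proposition \ref{Pro_main}, with $p_n\lambda$ in place of $\lambda$. Generate the overshoots and the unselected lifetimes as before, independently for different rows. The law of each row is unchanged. The selected counts in a column of a block are independent. In a margin they are independent thinnings of the counts at an endpoint of the block, so they are independent too. Adding the unselected counts, we obtain a product form array whose law is invariant under shifts by one cell. An independent uniform shift over one cell makes it jointly stationary and preserves (R) and (C).

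With probability tending to $1$, the times $0,\dots,\lfloor nt\rfloor$ lie in a single block. There the unselected counts are independent Poisson variables with means $(1-p_n)m_j$. On $E_n$, their centered sum over this time interval has conditional $L^2$ norm at most $nt\sqrt{1-p_n}\,\sigma_J=o(D_n)$. To the selected counts we apply \eqref{mainbound}. Estimate \eqref{varsmall} still holds, as do $\Lambda\to\infty$ and $\log\Lambda\le C\log N$. Finally,
\[
 r\log N\le C\vare\bar m^{3/2}(\log N)^3=\frac{CK}{(\log N)^2}\to0 .
\]
This proves \eqref{killed}.
\proofend

\medskip
\noindent{\bf Proof of Theorem \ref{Thm_pos}.}
Here $\EE m_1<\infty$, so $\sigma^2/N\to\EE m_1$ in probability. Since $n/N\to0$, the second assertion follows from Lemmas \ref{Lem_series} and \ref{Lem_mix}(d), in the same way as \eqref{frozen}.

For the first assertion, put $D_n:=n^{1-\beta/2}\sqrt N$ and $H_n:=D_n/(n^{3/2}\log N)$. By assumption $H_n\to\infty$. Let
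\[
 K:=\lceil\min\{H_n^{1/5},n^{(1-\beta)/2}\}\rceil,\qquad \vare:=\frac K{D_n},\qquad
 \tau:=\bar m:=Kn,\qquad J:=\{j:m_j\le\bar m\}.
\]
Use Proposition \ref{Pro_main} on $J$ and independent rows on $J^c$. Fix $t>0$ and let $k:=\lfloor nt\rfloor$. By Lemma \ref{Lem_mix}(a),
\[
 \EE\Bigl(\sum_{i=1}^kY_i^{J^c}\Bigr)^2\le k^2\EE\sigma_{J^c}^2\le CK^{-\beta}D_n^2=o(D_n^2).
\]
On the event $\{\sigma^2\le2N\EE m_1\}$ we have $\Lambda\ge\tau\to\infty$, $\log\Lambda\le C\log N$, and
\[
 \frac{\vare^{-2}+\vare^2k^2\sigma_J^4}{D_n^2}\le\frac1{K^2}+CK^2n^{2\beta-2}\to0,\qquad
 r\log N=\frac{2K^{5/2}}{H_n}\to0 .
\]
By \eqref{mainbound}, $D_n^{-1}\sum_{i=1}^kY_i^J\to0$ in probability as well.
\proofend

\appendix
\vspace*{5mm}
\noindent{\bf\Large Appendices}

\section{Representations of INAR(1) processes and camps in series}\label{App_rep}

Let $(X_k)$ be the stationary INAR(1) process with parameters $(a,\lambda)$, and let $m:=\lambda/(1-a)$. We use two standard representations.

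First, let $\kappa:=-\log a$, and consider the stationary infinite server queue with arrival rate $\kappa m$ and service rate $\kappa$. A customer remains for one more unit of time with probability $a$. The number of customers who arrive during a unit interval and are present at its end is Poisson with mean $m(1-a)=\lambda$. So the queue length at integer times has the law of $(X_k)$. In particular, $(X_k)$ is reversible.

Second, consider a Poisson process of integer intervals $[s,s']$, called lifetimes, with intensity
\begin{equation}\label{intensity}
 \lambda(1-a)a^{s'-s},\qquad s,s'\in\ZZ,\quad s\le s'.
\end{equation}
The number of lifetimes containing $k$, as a process in $k$, has the law of $(X_k)$.

It follows that $\operatorname{Cov}(X_0,X_k)=ma^k$. Hence $\EE(X_k-X_0)^2=2m(1-a^k)\le2\lambda k$ and $\operatorname{Var}(X_1+\dots+X_k)\le2km/(1-a)$. For every array with property (R), Minkowski's inequality now gives
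\begin{gather}
 \|Y_k^J-Y_0^J\|\le|J|\sqrt{2\lambda k},\label{increment}\\
 \Bigl\|\sum_{i=1}^k\bigl(X_i^{(j)}-m_j\bigr)\Bigr\|\le m_j\sqrt{2k/\lambda}.\label{rowsum}
\end{gather}

The next lemma is the discrete time form of a classical property of infinite server queues in series, see \cite{Kel}.

\begin{Lem}\label{Lem_series}
For any $a_1,\dots,a_M\in(0,1)$ there is a jointly stationary product form array with these coefficients such that $\EE(Y_k-Y_0)^2\le2\lambda k$ for all $k\in\NN$.
\end{Lem}

\noindent{\bf Proof.}
Take a Poisson process of points $(s,l_1,\dots,l_M)\in\ZZ\times\NN^M$ with intensity $\lambda\prod_j(1-a_j)a_j^{l_j-1}$. Let $X_k^{(j)}$ count the points with
\[
 s+l_1+\dots+l_{j-1}\le k<s+l_1+\dots+l_j .
\]
The intensity is invariant under shifts of $s$. Hence the array is jointly stationary, and the intervals spent in row $j$ form a Poisson process with intensity \eqref{intensity} for $a=a_j$. This gives (R). For fixed $k$, different rows count disjoint sets of points, which gives (C).

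Finally, $Y_k-Y_0$ is centered, and it is the difference of the counts in two disjoint sets. Points in the first set enter the system at one of the times $1,\dots,k$, and points in the second set leave it at one of these times. Each set has intensity at most $\lambda k$.
\proofend

\section{Changing the law of a single column}\label{App_cor}

\begin{Lem}\label{Lem_cor}
Let $X^{(1)},\dots,X^{(M)}$ be independent stationary INAR(1) processes with parameters $(a_j,\lambda)$ and means $m_j$. Denote their columns by $\mathbf X_i$. Let $0\le k\le\tau$, and let $h:\ZZ_+^M\to\RR$ be bounded with $\EE h(\mathbf X_k)=0$. Then there is a function $F$ of $(\mathbf X_0,\dots,\mathbf X_\tau)$ such that
\[
 \EE(F\mid\mathbf X_k)=h(\mathbf X_k),\qquad \EE(F\mid\mathbf X_i)=0\quad\text{for }i\in\{0,\dots,\tau\}\setminus\{k\},
\]
and
\[
 |F|\le4M\lambda^{-2}\max_jm_j^2(m_j+1)\,\sup|h| .
\]
\end{Lem}

\noindent{\bf Proof.}
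Extend the processes to all integer times. We may allow $F$ to depend on the extension, since at the end we can take its conditional expectation given $(\mathbf X_0,\dots,\mathbf X_\tau)$.

First consider one row, with coefficient $a$, mean $m$, stationary law $\pi$ and transition matrix $P$. Put $\Phi(x):=\sum_{y\le x}\pi(y)h(y)$, so that $\Phi(-1)=0$ and $\Phi(x)\to0$ as $x\to\infty$. We have
\[
 \max\{|\Phi(x-1)|,|\Phi(x)|\}\le\min\{\pi([0,x]),\pi([x,\infty))\}\sup|h|\le(m+1)\pi(x)\sup|h| .
\]
For $x\le m$ the last inequality holds because $\pi$ is non-decreasing on $[0,x]$. For $x>m$ it holds because $\pi(y+1)/\pi(y)\le m/(m+1)$ for $y\ge x$. Define
\[
 (\mathcal Th)(y,x,y'):=\frac1{\pi(x)}\Bigl(\Phi(x)-\Phi(x-1)\frac{P(x-1,y)P(x-1,y')}{P(x,y)P(x,y')}\Bigr),
\]
where the second term is omitted for $x=0$. One specified individual dies with probability $1-a$, so $P(x,\cdot)\ge(1-a)P(x-1,\cdot)$. Hence
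\[
 |\mathcal Th|\le2\lambda^{-2}m^2(m+1)\sup|h|.
\]

By reversibility, $(X_{k-1},X_k,X_{k+1})$ has the law $\pi(x)P(x,y)P(x,y')$. Let $F:=(\mathcal Th)(X_{k-1},X_k,X_{k+1})$. Summing over $y$ and $y'$ gives
\[
 \EE(F\mid X_k=x)=\frac{\Phi(x)-\Phi(x-1)}{\pi(x)}=h(x).
\]
The sum over $x$ telescopes, which gives $\EE(F\mid X_{k-1},X_{k+1})=0$. By the Markov property, $\EE(F\mid X_i)=0$ for all $i\ne k$.

For $M$ rows, use the martingale difference decomposition $h(x)=\sum_jh_j(x_1,\dots,x_j)$ with respect to the law of $\mathbf X_k$. Here $|h_j|\le2\sup|h|$, and $h_j$ has mean zero in its last variable. With $\mathcal T_j$ the operator belonging to row $j$, put
\[
 F:=\sum_{j=1}^M\mathcal T_j\bigl[h_j(X_k^{(1)},\dots,X_k^{(j-1)},\cdot)\bigr]\bigl(X_{k-1}^{(j)},X_k^{(j)},X_{k+1}^{(j)}\bigr).
\]
Condition the $j$th term on $X_i^{(j)}$ and on all the other rows. The result is $h_j(X_k^{(1)},\dots,X_k^{(j)})$ if $i=k$, and zero otherwise. The assertion follows.
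\proofend

\section{Sums of the conditional means}\label{App_mix}

\begin{Lem}\label{Lem_mix}
The variables $m_j=\lambda/(1-\alpha^{(j)})$ have the following properties.
\begin{itemize}
\item[{\rm(a)}] For all $x>0$ we have $\PP(m_1>x)\le Cx^{-1-\beta}$. If $\beta<0$, then $\EE[m_1;m_1\le x]\le Cx^{-\beta}$. If $\beta>0$, then $\EE[m_1;m_1>x]\le Cx^{-\beta}$.
\item[{\rm(b)}] If $\beta<0$, then $N^{-1/(1+\beta)}\sum_{j\le N}m_j\distr\Xi$ as $N\to\infty$, where $\Xi\ge0$ and $\EE\ee^{-\theta^2\Xi/2}=\exp\{-K_\beta|\theta|^{2(1+\beta)}\}$.
\item[{\rm(c)}] If $\beta=0$, $N=N_n\to\infty$ and $\log x_n/\log N\to\varrho\in[0,1)$, then, in probability,
\[
 \frac1{N\log N}\sum_{j\le N}m_j\mathbf 1_{\{m_j\le x_n\}}\to\varrho\lambda\psi_1,\qquad
 \frac1{N\log N}\sum_{j\le N}m_j\to\lambda\psi_1 .
\]
\item[{\rm(d)}] Consider a sequence of product form arrays and $\cA$-measurable sets $J=J_n$. If $d_n\to\infty$ and $\sigma_J^2/d_n\distr\Xi$ for some random variable $\Xi\ge0$, then $Y_0^J/\sqrt{d_n}$ converges in distribution to the law with characteristic function $\EE\ee^{-\theta^2\Xi/2}$.
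\end{itemize}
\end{Lem}

\noindent{\bf Proof.}
The form of the mixing density gives
\[
 \PP(m_1>x)\sim\frac{\psi_1\lambda^{1+\beta}}{1+\beta}\,x^{-1-\beta}\qquad\text{as }x\to\infty .
\]
Part (a) follows by integration. For $\beta<0$, integration also gives
\[
 1-\EE\ee^{-sm_1}\sim\frac{\psi_1\Gamma(-\beta)}{1+\beta}(\lambda s)^{1+\beta}\qquad\text{as }s\downarrow0,
\]
which implies (b).

For $\beta=0$ we have $\EE[m_1;m_1\le x]\sim\lambda\psi_1\log x$ as $x\to\infty$, and $\EE[m_1^2;m_1\le x]\le Cx$. Chebyshev's inequality gives the first limit in (c). It also gives the limit $\lambda\psi_1$ for the truncation level $N\sqrt{\log N}$. The probability that some $m_j$ with $j\le N$ exceeds this level tends to $0$, and the second limit follows.

For (d), the conditional characteristic function of $Y_0^J/\sqrt{d_n}$ is
\[
 \exp\bigl\{\sigma_J^2\bigl(\ee^{\ii\theta/\sqrt{d_n}}-1-\ii\theta/\sqrt{d_n}\bigr)\bigr\}.
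\]
It has modulus at most $1$ and converges in distribution to $\ee^{-\theta^2\Xi/2}$.
\proofend

\begin{thebibliography}{99}

\bibitem{BNP17}
M.~Barczy, F.~Ned\'enyi, and G.~Pap.
Iterated limits for aggregation of randomized INAR(1) processes with Poisson innovations.
{\em J. Math. Anal. Appl.}, 451(1):524--543, 2017. Extended version: arXiv:1509.05149.

\bibitem{BNP}
M.~Barczy, F.~K. Ned\'enyi, and G.~Pap.
On simultaneous limits for aggregation of stationary randomized INAR(1) processes with Poisson innovations.
{\em Math. Slovaca}, 71(5), 2021. arXiv:2001.07127.

\bibitem{Bre}
P.~Br\'emaud.
{\em Point Processes and Queues: Martingale Dynamics}. Springer, New York, 1981.

\bibitem{BGK}
C.~Briat, A.~Gupta, and M.~Khammash.
Antithetic integral feedback ensures robust perfect adaptation in noisy biomolecular networks.
{\em Cell Systems}, 2(1):15--26, 2016.

\bibitem{DHN}
P.~Diaconis, S.~Holmes, and R.~M. Neal.
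Analysis of a nonreversible Markov chain sampler.
{\em Ann. Appl. Probab.}, 10(3):726--752, 2000.

\bibitem{Gra}
C.~W.~J. Granger.
Long memory relationships and the aggregation of dynamic models.
{\em J. Econometrics}, 14(2):227--238, 1980.

\bibitem{Hoo}
W.~G. Hoover.
Canonical dynamics: equilibrium phase-space distributions.
{\em Phys. Rev. A}, 31(3):1695--1697, 1985.

\bibitem{Kel}
F.~P. Kelly.
{\em Reversibility and Stochastic Networks}. Wiley, Chichester, 1979.

\bibitem{Nos}
S.~Nos\'e.
A unified formulation of the constant temperature molecular dynamics methods.
{\em J. Chem. Phys.}, 81(1):511--519, 1984.

\bibitem{PilSkoSur}
V.~Pilipauskait\.e, V.~Skorniakov, and D.~Surgailis.
Joint temporal and contemporaneous aggregation of random-coefficient AR(1) processes with infinite variance.
{\em Adv. in Appl. Probab.}, 52(1):237--265, 2020.

\bibitem{PilSur}
V.~Pilipauskait\.e and D.~Surgailis.
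Joint temporal and contemporaneous aggregation of random-coefficient AR(1) processes.
{\em Stochastic Process. Appl.}, 124(2):1011--1035, 2014.

\bibitem{PilSurCom}
V.~Pilipauskait\.e and D.~Surgailis.
Joint aggregation of random-coefficient AR(1) processes with common innovations.
{\em Statist. Probab. Lett.}, 101:73--82, 2015.

\bibitem{PowGol}
S.~Power and J.~V. Goldman.
Accelerated sampling on discrete spaces with non-reversible Markov processes.
arXiv:1912.04681, 2019.

\bibitem{Rob}
P.~M. Robinson.
Statistical inference for a random coefficient autoregressive model.
{\em Scand. J. Statist.}, 5(3):163--168, 1978.

\end{thebibliography}

\end{document}
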